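# The Regret Slope of a Recency-Based Sensing Policy

Claude

*Autonomous unpublished manuscript*

*Abstract*—The probability that the recency-based policy of Oksanen, Koivunen and Poor senses a suboptimal band in one prescribed time slot is determined. The policy is deterministic: it adds $\sqrt{c\ln(t/\tau)}$ to the sample mean of a band last sensed at time $\tau$. Nevertheless it has no preferred slots. For independent nonconstant rewards in $[0,1]$, a band with optimality gap $\Delta$ is sensed in slot $t$ with probability $(c+o(1))/(\Delta^2t)$. This holds for every $c>0$ conditionally on an event of probability arbitrarily close to one. It holds unconditionally above an explicit value of $c$, which is at most $2$. In contrast, on almost every Bernoulli instance, the per-slot regret of every consistent monotone deterministic policy based on sample means and sample sizes exceeds $t^{-1/2-\epsilon}$ infinitely often.

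## I. INTRODUCTION

A cognitive radio that senses one of $N$ frequency bands at a time must learn which band gives the highest data rate while it is using them. This is a multi-armed bandit problem, and a sensing policy is usually judged by its expected cumulative regret $\mathrm E[R(t)]$. A packet that has to be sent in slot $t$, however, experiences only the *slope*
$$r(t)=\mathrm E[R(t)]-\mathrm E[R(t-1)].$$
Logarithmic regret says little about the slope, since all exploration could be concentrated in a few slots.

In [1] the index of band $n$ is its sample mean plus $\sqrt{\ln(t/\tau_n(t))}$, where $\tau_n(t)$ is the last time the band was sensed. By differentiating a bound on the number of sensings, the authors obtain the formula $r(t)\sim\sum_n 1/(t\Delta_n)$, summed over the suboptimal bands with gaps $\Delta_n$ [1, Eq. (13)].

A bound on a function does not control its increments, and there is reason to doubt the formula. The policy uses no randomization, it has seen only $O(\ln t)$ samples of each suboptimal band, and it senses that band along a nearly geometric progression. We therefore ask whether the policy has favorite slots for exploration, or whether its regret curve really has this slope at every slot.

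In this paper we prove a local limit theorem showing that there are no favorite slots. Each sensing time is computed from the previous one, so the schedule inherits reward noise from every earlier time scale. Early noise spreads the schedule coarsely, and later noise spreads it more finely, down to a single slot. We also show that the usual deterministic policies based on sample sizes cannot have this property.

Section II reviews earlier work and Section III gives the model. The main theorem is stated in Section IV and proved in Section V. Section VI treats count-based policies, and Section VII concludes.

## II. RELATED WORK

In [3] the logarithmic lower bound on regret was established. In [4] and [5] the deterministic policies UCB1 and KL-UCB were shown to have logarithmic regret. The paper [4] also gives an $O(1/t)$ per-slot bound for a randomized greedy rule tuned with a lower bound on the gaps. In [6] the per-slot regret of the randomized policy Tsallis-INF was shown to be of order $1/t$, with different upper and lower constants. In [7] the exact constant of its cumulative regret was found for two arms.

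For deterministic index policies, [8] proves a strong law and a central limit theorem for the cumulative regret of UCB. In [9] such policies were shown to explore in bursts, and in [10] optimistic policies were shown to lack a uniform last-iterate guarantee. These results do not determine the probability of exploring in a given slot.

The closest works are [1] and its extension [2] to general recency bonuses. The geometric growth of the sensing times, made quantitative in Lemma 2 below, is their idea. The novelty here is the passage from that growth to single slots. To our knowledge, Theorem 1 is the first exact $1/t$ law for the per-slot regret of a deterministic index policy. Among our tools, the Gaussian linearization in Lemma 1 is standard (see [11]), and the time reversal in Lemma 7 comes from nonlinear renewal theory [12].

## III. PROBLEM FORMULATION

### A. System Model

There are $N\ge2$ bands, and the $k$th sensing of band $n$ returns $x_{n,k}\in[0,1]$. All rewards are independent. Those of band $n$ are identically distributed, with mean $\mu_n$ and variance $\sigma_n^2>0$. Band 1 is the unique best band, and $\Delta_n=\mu_1-\mu_n$. Let $v$ satisfy
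$$\mathrm E\,e^{b(x_{n,1}-\mu_n)}\le e^{vb^2/2}\qquad\text{for all }n\text{ and }b\in\mathbb R.$$
By Hoeffding's lemma, $v=1/4$ is always admissible.

The band sensed in slot $t$ is $A_t$. At the end of that slot, band $n$ has been sensed $T_n(t)$ times, most recently in slot $\tau_n(t)\le t$, and has sample mean $\bar x_n(t)$. Its $k$th sensing occurs in slot $z_{n,k}$.

### B. Objective

The regret is $R(t)=\sum_n\Delta_nT_n(t)$, so
$$r(t)=\sum_{n\ne1}\Delta_n\,\mathrm P\{A_t=n\}.$$
We seek the asymptotics of $\mathrm P\{A_t=n\}$ along all integers $t$, with no averaging over time.

### C. Scope of the System Model

The model includes Bernoulli channel occupancy and continuous data rates. Markovian rewards, which are also considered in [1], are not treated. Section IV shows that some noise in the best band is necessary.

## IV. THE POLICY AND ITS REGRET SLOPE

Fix $c>0$; the choice in [1] is $c=1$. The policy senses every band once. For $t\ge N$, it then lets $A_{t+1}$ maximize
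$$I_n(t)=\bar x_n(t)+\sqrt{c\ln\big(t/\tau_n(t)\big)},$$
with ties broken in a fixed order. We call the second term the bonus. As in [1], the band just sensed has bonus zero.

**Theorem 1.** *(i) For every $c>0$ and $\epsilon>0$ there is an event $G$, not depending on $t$, such that $\mathrm P(G)>1-\epsilon$ and*
$$\lim_{t\to\infty}t\,\mathrm P\{A_t=n\mid G\}=\frac{c}{\Delta_n^2}\qquad\text{for all }n\ne1.$$
*(ii) If $c>8v$, the same limit holds without conditioning, and hence*
$$\lim_{t\to\infty}t\,r(t)=\sum_{n\ne1}\frac c{\Delta_n}.$$

Part (ii) covers all instances when $c>2$, and proves the formula of [1] when $v<1/8$. For the remaining instances with $c=1$ we claim only part (i). Part (i) and the Borel–Cantelli lemma give the following unconditional statement.

**Corollary 1.** *Let $c>0$, and let $\mathcal T$ be a fixed set of slots with $\sum_{t\in\mathcal T}1/t<\infty$. Almost surely, suboptimal bands are sensed in only finitely many slots of $\mathcal T$.*

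Both statements can fail if the best band is noiseless. Let $N=2$, let band 1 always return 1, and let band 2 be Bernoulli($p$). Take $p$ so small that its entropy $H$ is less than $a=(1-p)^2/c$. Lemmas 1 and 2 below do not use positive variances, and they give $\ln z_{2,k}\sim ak$ almost surely. The slot $z_{2,k+1}$ is a function of the first $k$ rewards of band 2, which eventually form one of at most $e^{k(H+\epsilon)}$ typical sequences. Thus all but finitely many sensings of band 2 lie in a fixed set with $\sum 1/t<\infty$.

## V. REGRET ANALYSIS

Let $y_{n,k}$ be the mean of the first $k$ rewards of band $n$. Define
$$g_{n,k}=\mu_1-y_{n,k},\qquad L_{n,k}=\frac1c\sum_{j<k}g_{n,j}^2,\qquad a_n=\frac{\Delta_n^2}{c},$$
$$\xi_i=x_{1,i}-\mu_1,\qquad S_u=\sum_{i\le u}\xi_i,\qquad D(t)=t-T_1(t).$$
Put $\delta=\min_{n\ne1}\Delta_n/8$ and $q=e^{\delta^2/(4c)}$.

Let $\mathcal F_s$ be generated by $\xi_1,\dots,\xi_s$ and *all* rewards of the suboptimal bands. It determines the first $s$ slots of the run. Constants $C$ may change from line to line and depend on $c$, $N$ and the reward distributions, but not on $m$, $s$ or $t$. The integer $m$ always exceeds a sufficiently large constant.

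### A. Intuitive Sketch of the Proof

This subsection is only a guide. We will see that $\ln z_{n,k}-L_{n,k}$ converges. On the axis $\ln t$, the late sensings of band $n$ therefore resemble a lattice of spacing $a_n$. The band's own noise makes the position of this lattice uniform, which gives intensity $1/a_n$ on windows of fixed width.

The noise of band 1 after time $s$ moves later sensings along this axis by a nearly Gaussian amount of size $s^{-1/2}$. Thus the intensity hardly changes when a window somewhat narrower than $s^{-1/2}$ is halved. Repeating this for growing $s$ reaches windows of fewer than $\sqrt t$ slots. Finally, two successive boundary crossings show that all slots in such a window are asymptotically equally likely.

### B. Regular Runs

Let $G_m$ be the event that

1. $|S_u-S_w|\le\sqrt{u-w}\,\ln u$ for all $u\ge m/2$ and $0\le w\le u$;
2. $T_1(m)\ge m/2$;
3. $g_{n,k}\ge\delta$ for all $n\ne1$ and $k\ge T_n(m)$.

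For $s\ge m$, define $G_m^s\in\mathcal F_s$ by imposing condition 1 only for $u\le s$. Hoeffding's inequality gives
$$\mathrm P(G_m^s\setminus G_m)\le\sum_{u>s}2u\,e^{-2\ln^2u}\le Cs^{-4}.\tag{1}$$

**Lemma 1.** *For every $\kappa<c/(8v)$, $\mathrm P(G_m^c)=O(m^{-\kappa})$.*

*Proof:* Let $J=\lceil\ln^2m\rceil$. Outside an event of probability smaller than any power of $m$, condition 1 holds and $|y_{n,k}-\mu_n|\le\delta$ for all $n$ and $k\ge J$. Assume this, and fix $\epsilon>0$. Set $\ell_1=\mu_1$, and $\ell_n=\mu_1+2\delta$ for $n\ne1$.

A band that is preferred to $n$ while $I_n\ge\ell_n$ has either fewer than $J$ samples or a bonus of at least $\delta$. In $N(J+1)$ consecutive slots beyond $m^\epsilon$, each band is chosen at most once with such a bonus. Hence
$$z_{n,k+1}\le\max(z_{n,k},m^\epsilon)\,e^{(\ell_n-y_{n,k})^2/c}+N(J+1)+2.$$
Iterating gives, for $k\le J$ and large $m$,
$$\ln z_{n,k+1}\le\epsilon\ln m+1+Q_{n,k}/c,\qquad Q_{n,k}=\sum_{j\le k}(\ell_n-y_{n,j})^2.$$

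If $z_{1,J+1}\le m/4$, then $I_1\ge\mu_1-\delta$ afterwards. In that case only $O(J)$ slots of $[m/4,m]$ are suboptimal, and condition 2 holds. If condition 3 fails at $(n,k)$, then $k<J$, $z_{n,k+1}>m$ and $\ell_n-y_{n,k}<3\delta$. Failure of $G_m$ therefore gives some $n$ and $k\le J$ such that, with $d=\ell_n-\mu_n$,
$$Q_{n,k}\ge c\big((1-\epsilon)\ln m-3\big),\qquad d\,(\ell_n-y_{n,k}-d/2)\le0.\tag{2}$$

Let $\mathbf w=(\ell_n-x_{n,i})_{i\le k}$ and $\Lambda=\exp\big(-\frac dv\sum_i(w_i-d/2)\big)$. Then $\Lambda\ge1$ on (2). The definition of $v$ gives $\mathrm E[\Lambda e^{\langle\mathbf b,\mathbf w\rangle}]\le e^{v|\mathbf b|^2/2}$ for every vector $\mathbf b$.

Write $Q_{n,k}=|M\mathbf w|^2$, where $M$ is the running-average matrix. Hardy's inequality [13, Thm. 326] says that $\|M\|\le2$, and $\operatorname{tr}MM^{\mathsf T}\le1+\ln k$. Take $\mathbf b=\sqrt{2\theta}M^{\mathsf T}\boldsymbol\gamma$ and average over a standard Gaussian vector $\boldsymbol\gamma$. For $0<\theta<1/(8v)$,
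$$\mathrm E[\Lambda e^{\theta Q_{n,k}}]\le\det(I-2\theta vMM^{\mathsf T})^{-1/2}\le(ek)^{C_\theta}.$$
By Markov's inequality, the union of the events (2) has probability at most $m^{-c\theta(1-\epsilon)}$ times a power of $\ln m$. Both $\theta$ and $\epsilon$ were arbitrary. ∎

**Lemma 2.** *On $G_m$ the following hold for $n\ne1$.*

*(a) If $z_{n,k+1}>m$, then $z_{n,k+1}\ge qz_{n,k}$. Consequently $D(t)\le m/2+C+C\ln(t/m)$ for $t\ge m$, and $G_m\subset G_{2m}$.*

*(b) All $z_{n,k}$ are finite. If $z_{n,k+1}\ge2m$ and $u=T_1(z_{n,k+1})$, then*
$$\ln\frac{z_{n,k+1}}{z_{n,k}}=\frac1c\Big(g_{n,k}+\frac{S_u}u\Big)^2+O\Big(\frac1{z_{n,k+1}}\Big).\tag{3}$$

*(c) There is a random variable $X_n$ with $|X_n|\le Cm$ such that, for $s\ge2m$ and $k\ge T_n(s)$,*
$$|\ln z_{n,k}-L_{n,k}-X_n|\le Cs^{-1/2}\ln s.$$

*Proof:* After time $m$ we have $|\bar x_1-\mu_1|\le\delta/2$. A suboptimal band thus needs a bonus of at least $\delta/2$ to be chosen, which proves (a). It follows that band 1 is sensed twice in a row at arbitrarily late times. All indices are then at most 1, so no band is abandoned.

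Let $z_{n,k+1}=t+1\ge2m$. By (a), the slots $t-2N,\dots,t$ contain no sensing of $n$, and they contain two consecutive slots $t',t'+1$ spent on band 1. Therefore
$$I_n(t')\le\bar x_1(t'),\qquad I_n(t)\ge\bar x_1(t).$$
Subtract $y_{n,k}$, square, and use $|\bar x_1(t)-\bar x_1(t')|\le C/t$. This gives (3). Summing (3) along the geometrically growing times, with $|S_u|/u\le u^{-1/2}\ln u$, gives (c). ∎

From now on fix $n\ne1$, and write $z_j,g_j,L_j,a,\Delta$ for its quantities. Given $m^{5/3}\le s\le te^{-a}$, define on $G_m^s$
$$j_0=T_n(s),\qquad \hat z_j=z_{j_0}e^{L_j-L_{j_0}}\quad(j\ge j_0).$$
Let $k\ge j_0$ minimize $|\ln(\hat z_k/t)|$. These objects are $\mathcal F_s$-measurable, and $\delta^2/c\le\ln(\hat z_{j+1}/\hat z_j)\le1/c$. Put
$$Y=\ln\hat z_k+\sum_{j=j_0+1}^k\frac{2g_{j-1}}{c\,\hat z_j}S_{\lfloor\hat z_j\rfloor}=Y^\circ+\sum_{i>s}w_i\xi_i,$$
where $Y^\circ$ and the $w_i$ are $\mathcal F_s$-measurable. Geometric growth gives $0\le w_i\le C/i$. If $\hat z_k\ge2s$, the first $\hat z_j\ge2s$ is at most $Cs$, so also $w_i\ge1/(Cs)$ for $s<i\le2s$.

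**Lemma 3.** *On $G_m$,*
$$|\ln(z_j/\hat z_j)|\le Cs^{-1/2}\ln s\quad(j\ge j_0),\qquad|\ln z_k-Y|\le Cs^{-2/3}.$$
*In particular, $|\ln(z_j/t)|\le1/m$ is possible only for $j=k$.*

*Proof:* The first bound is Lemma 2(c). The last assertion follows from it and the spacing of the $\hat z_j$. For $j>j_0$ and $u=T_1(z_j)$, the first bound and Lemma 2(a) give $|u-\hat z_j|\le Cz_js^{-2/5}$. By condition 1,
$$\big|S_u/u-S_{\lfloor\hat z_j\rfloor}/\hat z_j\big|\le Cs^{-1/5}z_j^{-1/2}\ln z_j.$$
Expand the square in (3) and sum. These errors total $O(s^{-7/10}\ln s)$, and the remaining errors total $O(s^{-1}\ln^2s)$. ∎

### C. Wide and Narrow Windows

For an event $B$, define the window intensity
$$W_t(h;B)=\frac1{2h}\,\mathrm P\big(G_m\cap B\cap\{|\ln(z_j/t)|\le h\text{ for some }j\}\big).$$
We omit $B$ when it is the whole space. Let $h_t=t^{-0.55}$.

**Lemma 4.** *(a) If $B\in\mathcal F_m$ and $h\ge h_t$, then $W_t(h;B)\le C(m\mathrm P(B)+1/m)$.*

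*(b) If $h_t\le h\le h_0\le1/m$ and $B\in\mathcal F_{\lceil1/h_0\rceil}$, then*
$$|W_t(h;B)-W_t(h_0;B)|\le Cmh_0^{1/8}.$$

*Proof:* Let $h_t\le h\le1/m$, $s=\lceil h^{-12/7}\rceil$ and $B\in\mathcal F_s$. Then $m^{5/3}\le s\le t^{0.95}$, so Lemma 3 applies and $\hat z_k\ge2s$.

Given $\mathcal F_s$, the variance of $Y$ is of exact order $1/s$, and $\sum w_i^3\le Cs^{-2}$. By the Berry–Esseen theorem [14, Ch. XVI], its distribution function is within $C\sum w_i^3/(\sum w_i^2)^{3/2}\le Cs^{-1/2}$ of a normal one. The normal density $\phi$ satisfies $\phi\le C\sqrt s$ and $|\phi'|\le Cs$. For $h'\in[h/2,h]$ it follows that
$$\mathrm P\{|Y-\ln t|\le h'\pm Cs^{-2/3}\mid\mathcal F_s\}=2h'\phi(\ln t)+O(s^{-1/6}).\tag{4}$$

Let $H$ be a sufficiently large constant multiple of $s^{-1/2}\ln s$, and let
$$B^*=G_m^s\cap B\cap\{|\ln(\hat z_k/t)|\le H\}\in\mathcal F_s.$$
By Lemma 3, the event defining $W_t(h';B)$ lies in $B^*$, and $\mathrm P(B^*)\le4HW_t(2H;B)+Cs^{-4}$. Integrating (4) over $B^*$ and using Lemma 3 and (1),
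$$W_t(h';B)=\mathrm E[\phi(\ln t);B^*]+O\big(h^{-1}s^{-1/6}\mathrm P(B^*)+h^{-1}s^{-4}\big).$$
The main term does not depend on $h'$, and $h^{-1}s^{-1/6}H\le Ch^{1/8}$. With $W^*(h)=\sup_{h''\ge h}W_t(h'';B)$ we obtain
$$|W_t(h';B)-W_t(h;B)|\le Ch^{1/8}W^*(h)+Ch.\tag{5}$$

Thus $W^*(h/2)\le(1+Ch^{1/8})W^*(h)+Ch$. Starting from the trivial bound $W^*(1/m)\le m\mathrm P(B)$ and halving repeatedly proves (a). Applied to the whole space, (a) gives $W^*(h)\le Cm$ for every $B$. Summing (5) over $h=2^{-i}h_0$ proves (b). ∎

It remains to evaluate the intensity at a fixed width. For $l\ne1$, let $\Theta_l(t)$ be the smallest nonnegative value of $L_{l,j}-\ln t$. Almost surely $L_{l,j+1}-L_{l,j}\to a_l$. Hence, on $G_m$ and in any bounded range, the points $\ln(z_{l,j}/t)$ are within $o(1)$ of the successive points of $X_l+\Theta_l(t)+a_l\mathbb Z$.

**Lemma 5.** *Given $G_m$, the vector $(X_l+\Theta_l(t))_{l\ne1}$ converges in law to the uniform distribution on $\prod_{l\ne1}\mathbb R/a_l\mathbb Z$.*

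*Proof:* Let $\chi_t=\exp\big(2\pi\mathrm i\sum_lp_l\Theta_l(t)/a_l\big)$ for a nonzero integer vector $p$. It suffices to show that $\mathrm E[Z\chi_t]\to0$ for every fixed $Z$ with $|Z|\le1$, because $Z$ can absorb $G_m$ and the $X_l$. By approximation in $L^1$, assume that $Z$ depends on finitely many rewards.

Choose $l$ with $p_l\ne0$, and $0<\gamma<\Delta_l/(2|p_l|)$. Take $K$ disjoint intervals $[i_\nu,i_\nu']$, with $i_\nu'=\lceil e^\gamma i_\nu\rceil$, beyond the rewards used by $Z$. Put $d_\nu=x_{l,i_\nu}-x_{l,i_\nu'}$. Swapping these two rewards preserves the probability law, and adds
$$\beta_\nu=\frac1c\sum_{j=i_\nu}^{i_\nu'-1}\big((g_{l,j}+d_\nu/j)^2-g_{l,j}^2\big)$$
to every later $L_{l,j}$. It therefore adds $\beta_\nu+o(1)$ to $\Theta_l(t)$ modulo $a_l$. The effects of different swaps add, since the intervals are disjoint. Averaging over all $2^K$ sets of swaps gives
$$\limsup_{t\to\infty}|\mathrm E[Z\chi_t]|\le\mathrm E\prod_{\nu=1}^K|\cos(\pi p_l\beta_\nu/a_l)|.$$
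As the intervals move to infinity, $\beta_\nu/a_l-2\gamma d_\nu/\Delta_l\to0$ almost surely. The right side then tends to $\rho^K$, where $\rho=\mathrm E|\cos(2\pi p_l\gamma d_1/\Delta_l)|$. Since $\sigma_l>0$, we have $\rho<1$. Let $K\to\infty$. ∎

Lemma 5 gives $W_t(h_0)\to\mathrm P(G_m)/a$ for every fixed $h_0<a/2$. Letting $h_0\to0$ in Lemma 4(b) yields
$$W_t(h_t)\to\mathrm P(G_m)/a.\tag{6}$$

### D. An Upper Bound for Single Slots

For $t\ge m^2$, take $s=\lfloor te^{-3a/2}\rfloor$ in Lemma 3, and put $V=\sqrt t\,(Y^\circ-\ln t)$ on $G_m^s$.

**Lemma 6.** *Let $t\ge m^2$ and $|\ln(t'/t)|\le t^{-1/2}$. On $G_m^s$,*
$$\mathrm P\{G_m,\,A_{t'}=n\mid\mathcal F_s\}\le Ct^{-1/2}e^{-V^2/C}.\tag{7}$$
*There is a constant $C_1$ such that, for $B\in\mathcal F_s$ and $K\ge1$,*
$$\mathrm P\{G_m^s\cap B,\,|V|\le K\}\le CKt^{-1/2}\,W_t(C_1Kt^{-1/2};B)+Ct^{-4}.\tag{8}$$
*Moreover, for all $t\ge1$ and $B\in\mathcal F_m$,*
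$$t\,\mathrm P\{G_m\cap B,\,A_t=n\}\le C(m\mathrm P(B)+1/m).\tag{9}$$

*Proof:* Let $s'=\lceil t'/q\rceil\ge s$ and $u'=t'-D(s')$. Suppose that $G_m$ holds and $A_{t'}=n$. By Lemma 2(a), the preceding sensing of $n$ occurred by time $s'$, $|u'-T_1(t')|\le C$, and $u'\ge(s'+t')/2$. Taking square roots in (3) confines $S_{u'}$ to an $\mathcal F_{s'}$-measurable interval of length $C$.

Split $(s',(s'+t')/2]$ into two halves. Condition on all rewards except the $\xi_i$ in one half. By the Berry–Esseen theorem, the confinement then has probability at most $Ct^{-1/2}$.

By Lemma 3, our event also forces $|\sum w_i\xi_i|\ge(|V|-C)/\sqrt t$. Split this sum into the two halves and the remainder. One part must have at least a third of that size, which has conditional probability at most $Ce^{-V^2/C}$ by Hoeffding's inequality. Applying the confinement bound to a half not involved in that part proves (7).

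Given $\mathcal F_s$, Chebyshev's inequality gives $|Y-Y^\circ|\le C/\sqrt t$ with probability at least $1/2$. If also $G_m$ holds and $|V|\le K$, then $|\ln(z_k/t)|\le C_1K/\sqrt t$. With (1), this proves (8).

For $t\ge m^2$, (9) follows by summing (7) over the sets $K-1\le|V|\le K$, $K=1,2,\dots$, and using (8) and Lemma 4(a). For $Cm\le t<m^2$, the confinement argument still applies, and alone gives the bound $C\sqrt t\,\mathrm P(B)\le Cm\mathrm P(B)$. For $t<Cm$ the claim is trivial. ∎

### E. Equality of Neighboring Slots

Call band 1 *lattice* if $\xi_1\in-\omega+\lambda\mathbb Z$ almost surely for some $\omega$ and $\lambda>0$, and take $\lambda$ maximal. Let $\varphi_j$ be the centered normal density with variance $j\sigma_1^2$.

We use the local limit theorems of Gnedenko and Stone [14, Ch. XV], [15]. Uniformly over intervals $\mathcal J$ of bounded length and $x\in\mathcal J$,
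$$\mathrm P\{S_j\in\mathcal J\}=\varphi_j(x)\,|\mathcal J|_j+o(j^{-1/2}).$$
In the lattice case, $|\mathcal J|_j$ is $\lambda$ times the number of points of $-j\omega+\lambda\mathbb Z$ in $\mathcal J$. Otherwise it is the length of $\mathcal J$, and we set $\omega=0$.

**Lemma 7.** *Fix $\beta,\rho>0$. For each $\epsilon\in(0,1)$ there are $\epsilon'>0$ and continuous functions $0\le f_-\le f_+\le\beta+3$, which are $\lambda$-periodic in the lattice case and constant otherwise, and whose mean values satisfy $\bar f_+-\bar f_-\le\epsilon$, with the following property.*

*Let $u_1-u_0\ge\rho t$ and $u_2-u_1\le2t^{0.6}$. Let $b$ have increments within $\epsilon'$ of $\beta$ on $[u_1,u_2]$, and let $U$ be the first integer $u$ in this range with $S_u\le b(u)$. For large $t$ and $u_1+\ln t\le u\le u_2$, the probability $\mathrm P\{U=u\mid\mathcal F_{u_0}\}$ lies between the two values*
$$\varphi_{u-u_0}(b(u)-S_{u_0})\,f_\pm(b(u)+\omega u)\pm\epsilon t^{-1/2}.$$
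*The same holds if the crossing is defined by $S_u<b(u)$.*

*Proof:* Put $\Upsilon=b(u)-S_u$ and $Z_j=b(u)-b(u-j)-(S_u-S_{u-j})$. Then $U=u$ exactly when
$$0\le\Upsilon<\min_{1\le j\le u-u_1}Z_j.$$
The variable $Z_1$ is bounded, and $Z_j$ depends only on the last $j=o(t)$ steps. By Hoeffding's inequality and the local limit theorem, dropping the constraints with $j>J$ changes the probability by at most $Ct^{-1/2}\sum_{j>J}e^{-j/C}$. Choose $J$ so that this is at most $\epsilon t^{-1/2}/2$.

The remaining minimum is within $J\epsilon'$ of $\zeta=\min_{1\le j\le J}(\beta j-S_u+S_{u-j})\le\beta+1$. For small $\epsilon'$, the indicator of the allowed interval for $\Upsilon$, with either choice of endpoints, lies between two trapezoidal functions $\chi_\pm$. These can be chosen to depend only on $\zeta$, with supports of length at most $\beta+2$ and integrals differing by at most $\epsilon$.

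Condition on the last $J$ steps and apply the local limit theorem. In the lattice case $\Upsilon\equiv b(u)+\omega u\pmod\lambda$, and the claim follows with
$$f_\pm(\theta)=\lambda\,\mathrm E\sum_{i\in\mathbb Z}\chi_\pm(\theta+i\lambda).$$
In the nonlattice case take $f_\pm=\mathrm E\int\chi_\pm$. ∎

For lattice rewards a single crossing may oscillate with the slot. The next proof averages out this oscillation using the preceding crossing.

**Lemma 8.** *For fixed $m$, uniformly over $|\ln(t'/t)|\le h_t$,*
$$\mathrm P\{G_m,\,A_{t'}=n\}-\mathrm P\{G_m,\,A_t=n\}=o(1/t).$$

*Proof:* Keep $s$ and $V$ from Section V-D. Fix a large $K$ and a small $\eta>0$. In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on the fixed parameters.

*Step 1: interference from other bands.* Choose $s_0$ so large that the bound in Lemma 2(c) is at most $\eta/2$. Let $X_l'$ be the value of $\ln z_{l,j}-L_{l,j}$ at $j=T_l(s_0)$. On $G_m$, the numbers $X_l'+L_{l,j}$ predict all later $\ln z_{l,j}$ to within $\eta$.

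Let $B_t'\in\mathcal F_{s_0}$ be the event that one of these predictions, for some $l\notin\{1,n\}$, is within $2\eta$ of $\ln t$ or $\ln t-a$. On $G_m\setminus B_t'$, no other suboptimal band is sensed within $\eta$ of these two points, and the number of such sensings before each point is determined by $\mathcal F_{s_0}$. By Lemma 5,
$$\limsup_{t\to\infty}W_t(h_0;B_t')\le C\eta\qquad\text{for every fixed }h_0<a/2.\tag{10}$$

*Step 2: resonances.* By Lemma 2, $|L_{j_0}-\ln t|\le Cm$ on $G_m$. Hence for large $t$, $j_0$ is one of a bounded number of indices
$$j=\min\{i:L_{i+1}\ge\ln t-Cm\}+i',\qquad 0\le i'\le C'm.$$
Each is a stopping time for the rewards of band $n$, and $j/\ln t\to1/a$ almost surely. Anscombe's theorem [16] extends the central limit theorem to random indices asymptotic to a deterministic sequence. Thus $\sqrt j\,(g_j-\Delta)$ converges in law to $\mathcal N(0,\sigma_n^2)$. The next reward $x_{n,j+1}$ is independent of it.

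Define
$$\alpha_1(g)=\omega+\frac c{2g},\qquad\alpha_2(g)=-\frac{c\,e^{g^2/c}}{2g}.$$
For integers $(p_1,p_2)\ne(0,0)$, let $\Psi=p_1\alpha_1+p_2\alpha_2$. As functions of $1/g$, $\alpha_1$ is affine and nonconstant, while $\alpha_2$ has a strictly negative second derivative. So $\Psi'(\Delta)$ and $\Psi''(\Delta)$ are not both zero.

Let $\psi=p_1\alpha_1(g_j)+p_2\alpha_2(g_{j+1})$. Taylor expansion gives
$$\psi-\Psi(\Delta)=\Psi'(\Delta)(g_j-\Delta)+\tfrac12\Psi''(\Delta)(g_j-\Delta)^2+p_2\alpha_2'(\Delta)\frac{\mu_n-x_{n,j+1}}j+o_{\mathrm P}(1/j).$$
Multiplied by $\sqrt j$ if $\Psi'(\Delta)\neq0$, and by $j$ otherwise, this has a limit law without atoms. In the lattice case it follows that $\operatorname{dist}(\psi,\lambda\mathbb Z)\ge t^{-0.1}$ with probability tending to one.

Consequently there are $Q_t\to\infty$ and events $B_t''\in\mathcal F_0$, with $\mathrm P(B_t'')\to0$, such that on $G_m\setminus B_t''$ we have $|g_{j_0}-\Delta|\le1/Q_t$ and, in the lattice case,
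$$\operatorname{dist}\big(p_1\alpha_1(g_{j_0})+p_2\alpha_2(g_{j_0+1}),\lambda\mathbb Z\big)\ge t^{-0.1}\quad\text{for }0<|p_1|+|p_2|\le Q_t.\tag{11}$$

*Step 3: discarding the exceptions.* Put $B_t=B_t'\cup B_t''$. By (10) and Lemma 4(b) with $h_0\to0$, we have $\limsup_tW_t(C_1Kt^{-1/2};B_t)\le C\eta$. Let
$$\Gamma=\{\mathrm P(G_m\mid\mathcal F_s)\ge1-1/t,\ |V|\le K\}\setminus B_t.$$
By (1) and Markov's inequality, the first restriction removes probability $O(t^{-3})$ from $G_m$. Therefore (7), (8) and Lemma 4(a) give
$$t\,\mathrm P\{G_m\setminus\Gamma,\,A_{t'}=n\}\le Cme^{-K^2/C}+CK\eta+o(1),\qquad\mathrm P(\Gamma)=O(t^{-1/2}).$$
We may let $\eta\to0$ and then $K\to\infty$. So it suffices to prove that, uniformly on $\Gamma$, the probability $\mathrm P\{A_{t'}=n\mid\mathcal F_s\}$ varies by $o(t^{-1/2})$ with $t'$.

Every $\mathcal F_s$-measurable consequence of $G_m$ holds on $\Gamma$. We may also assume $G_m$ itself there, at a cost of $1/t$ in conditional probability.

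*Step 4: two crossings.* On $\Gamma$ we have $\hat z_k=t+O(\sqrt t\ln t)$, by condition 1 and $|V|\le K$. The first three logarithmic steps after $\hat z_{j_0}$ are $a+o(1)$. Also $\hat z_{j_0}\le s\le(1+o(1))\hat z_{j_0+1}$. Hence $k=j_0+2$ and $\hat z_{k-1}\sim te^{-a}$.

By Step 1, the numbers $D_1,D_2=O(\ln t)$ of suboptimal sensings before $z_{k-1}$ and $z_k$ are determined by $\mathcal F_s$. Define
$$b_1(u)=u\Big(\sqrt{c\ln\tfrac{u+D_1}{z_{j_0}}}-g_{j_0}\Big),\qquad b_2(u';u)=u'\Big(\sqrt{c\ln\tfrac{u'+D_2}{u+D_1+1}}-g_{j_0+1}\Big)$$
on the ranges $|u-\hat z_{k-1}|\le t^{0.6}$ and $|u'-t|\le t^{0.6}$.

Let $U_1$ be the first crossing of $b_1$ by $S$ in the first range, and $U_2$ the first crossing of $b_2(\cdot\,;U_1)$ in the second. The crossings are strict or not according to the tie rule. A crossing means exactly that band $n$ is preferred to band 1, and no other band interferes. Hence
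$$z_{k-1}=U_1+D_1+1,\qquad z_k=U_2+D_2+1.$$
Both boundaries have slope $\beta+o(1)$, with $\beta=c/(2\Delta)$. More precisely,
$$b_1'(u)+\omega=\alpha_1(g_{j_0})+O(t^{-0.4}),\qquad\partial_ub_2(u';u)=\alpha_2(g_{j_0+1})+O(t^{-0.4}).\tag{12}$$

Set $u'=t'-D_2-1$. For a large $K'$, let $\mathcal I=\{u:|b_1(u)-S_s|\le K'\sqrt t\}$. This is an interval of at most $CK'\sqrt t$ integers, within $O(\sqrt t\ln t)$ of the center of the first range. At the crossing, $S_{U_1}=b_1(U_1)+O(1)$. Kolmogorov's maximal inequality, together with Lemma 7 for the second crossing, shows that the case $U_1\notin\mathcal I$ contributes at most $Ct^{-1/2}/K'^2$.

Applying Lemma 7 to both crossings places $\mathrm P\{A_{t'}=n\mid\mathcal F_s\}$ between
$$\sum_{u\in\mathcal I}\Phi(u,u')\,f_\pm(b_1(u)+\omega u)\,f_\pm(b_2(u';u)+\omega u')\ \pm\ C(K'\epsilon+K'^{-2})t^{-1/2},$$
where
$$\Phi(u,u')=\varphi_{u-s}(b_1(u)-S_s)\,\varphi_{u'-u}(b_2(u';u)-b_1(u)).$$
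Here $\Phi\le C/t$, and its partial derivatives are $O(t^{-3/2})$.

Cut $\mathcal I$ into blocks of $\lfloor t^{0.3}\rfloor$ integers; the incomplete block contributes $O(t^{-0.7})$. On each block $\Phi$ varies by $o(1/t)$. By (12), the two arguments of $f_\pm$ are affine in $u$ up to $o(1)$, with slopes $\alpha_1(g_{j_0})$ and $\alpha_2(g_{j_0+1})$. In the lattice case, (11) shows that each fixed nontrivial Fourier character of this pair has block average $o(1)$. Uniform approximation of $f_\pm$ by trigonometric polynomials then reduces the sum to
$$\bar f_\pm^{\,2}\sum_{u\in\mathcal I}\Phi(u,u')+o(t^{-1/2}).$$
In the nonlattice case this reduction is immediate.

Finally, $|t'-t|=O(t^{0.45})$, so the last sum varies by $o(t^{-1/2})$ with $t'$. The upper and lower bounds differ by at most $C(K'\epsilon+K'^{-2})t^{-1/2}$. Let $\epsilon\to0$ and then $K'\to\infty$. ∎

### F. Proof of Theorem 1

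The quantity $2h_tW_t(h_t)$ is the sum of $\mathrm P\{G_m,A_{t'}=n\}$ over the $(2+o(1))th_t$ slots of the window. By (6) and Lemma 8,
$$t\,\mathrm P\{G_m,\,A_t=n\}\to\mathrm P(G_m)\,c/\Delta_n^2.$$
Lemma 1 gives $\mathrm P(G_m)\to1$, which proves (i).

For (ii), take $1<\kappa<c/(8v)$ and $m_i=2^im$. Up to a null set, $G_m^c$ is the union of the events
$$G_{m_{i+1}}\setminus G_{m_i}=G_{m_{i+1}}\cap\big(G_{m_i}^{m_{i+1}}\big)^c,\qquad i\ge0.$$
The last event on the right is $\mathcal F_{m_{i+1}}$-measurable and has probability $O(m_i^{-\kappa})$. By (9),
$$\sup_t\,t\,\mathrm P\{G_m^c,\,A_t=n\}\le C\sum_{i\ge0}\big(m_i^{1-\kappa}+m_i^{-1}\big),$$
which tends to zero as $m\to\infty$. ∎

## VI. COMPARISON WITH COUNT-BASED POLICIES

Let the rewards be Bernoulli with means in $(0,1)$. We call a policy

- *count-based* if its choice is a deterministic function of the current sample sizes and sample means;
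- *monotone* if a chosen band remains chosen when only its sample mean is increased;
- *consistent* if $\mathrm E[R(t)]=o(t^\epsilon)$ on every instance, for every $\epsilon>0$.

UCB1 and KL-UCB with a fixed tie order have all three properties.

**Theorem 2.** *Fix a consistent monotone count-based policy. For Lebesgue-almost every vector of means and every $\epsilon>0$, there is a fixed set $\mathcal T$ with $|\mathcal T\cap[1,T]|=O(T^{1/2+\epsilon})$ in which suboptimal bands are sensed infinitely often, almost surely. Consequently*
$$\limsup_{t\to\infty}t^{1/2+\epsilon}\,r(t)=\infty\qquad\text{for every }\epsilon>0.$$

*Proof:* By symmetry, let band 1 be the unique best band. Let $T$ run over the powers of two, fix a small rational $\gamma>0$, and put $K=T^\gamma$ and $\rho=T^{\gamma-1/2}$.

A *state* $\mathbf y$ lists the sample sizes and sample means of bands $2,\dots,N$, with total sample size at most $K$. There are at most $(K+1)^{2N}$ states. For each $t\in[T/2,2T]$ and each state, monotonicity gives a threshold $b(t,\mathbf y)$ such that band 1 is chosen exactly when $\bar x_1(t)>b(t,\mathbf y)$. The thresholds do not depend on the true means.

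Call $(t,\mathbf y)$ *ambiguous* if $|b-\mu_1|\le\rho$, and *forced* if $b>\mu_1+\rho$. The integral over $\mu_1$ of the number of ambiguous pairs is $O(T\rho K^{2N})$. By Markov's inequality and Borel–Cantelli, for almost every $\mu_1$ there are $O(T^{1/2+(2N+2)\gamma})$ ambiguous pairs.

Call a forced pair *fresh* if no forced pair with the same state occurs in the preceding $T/(4K)$ slots of $[T/2,2T]$. Each state has $O(K)$ fresh pairs. Let $\mathcal T$ collect, over all $T$, the slots $t+1$ for which some $(t,\mathbf y)$ is ambiguous or fresh. For small $\gamma$ it has the required size.

Almost surely, for all large $T$, we have $D(2T)\le K$ by consistency and Borel–Cantelli. Likewise $|\bar x_1(t)-\mu_1|\le\rho$ throughout $[T/2,2T]$, by Hoeffding's inequality.

Suppose that a suboptimal band is sensed in $(T,2T]$. Then some suboptimal sensing, in slot $t+1$, follows a run of at least $T/(2K)-1$ slots on band 1 inside $(T/2,2T]$. The state $\mathbf y$ is constant during this run. The pair $(t,\mathbf y)$ is ambiguous or forced, and the earlier pairs of the run are not forced. Hence $t+1\in\mathcal T$.

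For a consistent policy, $T_n(t)$ exceeds a positive multiple of $\ln t$ with probability tending to one [3, Thm. 2]. So there are almost surely infinitely many suboptimal sensings, and therefore infinitely many in $\mathcal T$. By Borel–Cantelli, $\sum_{t\in\mathcal T}r(t)=\infty$, which rules out $r(t)=O(t^{-1/2-2\epsilon})$. ∎

Such policies violate Corollary 1, so they fail even the conditional law of Theorem 1(i).

## VII. CONCLUSIONS

We have shown that the recency-based policy spreads its exploration over individual slots with asymptotic probability $c/(\Delta_n^2t)$, although it uses no randomization. The law holds unconditionally for $c>8v$, and conditionally on an event of arbitrarily high probability for every $c>0$. Consistent monotone count-based policies instead have regret spikes of size $t^{-1/2-\epsilon}$ on almost every Bernoulli instance. Remembering when a band was sensed thus gives a regularity that cumulative regret does not reveal. The corresponding local law for Markovian rewards remains open.
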